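\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,enumitem,times}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem*{definition*}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\tO}{\tilde O}
\newcommand{\tT}{\tilde T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Which masked prediction tasks identify a hidden Markov model?}
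\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A masked prediction task asks for the tokens at some positions of a sequence, given the tokens at some others. \citet{liu22} showed that predicting one token from its neighbor does not determine the parameters of a hidden Markov model (HMM), while jointly predicting two of three consecutive tokens does. They asked what happens with other numbers of predicted and observed tokens, and for more general HMMs.

We answer these questions for arbitrary patterns of positions. Consider HMMs with $k\ge3$ states and $d$ symbols. When $d>k$, a family of tasks identifies almost every HMM \emph{if and only if} some task involves at least three tokens and the distances between tokens have greatest common divisor one. When $d\le k$, the same criterion holds for every family that has a task with at least $14\lceil\log_d k\rceil+10$ tokens, whereas no single task with at most $2\log_d k$ tokens suffices. In both regimes we describe exactly which HMMs share the optimal predictors. The description does not depend on how many tokens are masked, or on which ones: a single masked token is enough.

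A single-token predictor reveals the moment tensor only up to an unknown factor for each context, so uniqueness theorems for tensor decompositions do not apply. We treat identification as a problem of projective reconstruction instead.
\end{abstract}

\section{Introduction}

Many models of text and images are trained to fill in hidden parts of their input \citep{bert,mae}. The designer of such an objective decides how many tokens to hide, how many to show, and where they sit relative to each other. One would like to know which of these decisions affect what a perfectly trained predictor knows about the data.

\citet{liu22} made this precise by asking whether the optimal predictor determines the parameters of a hidden Markov model that generates the data. They studied HMMs with doubly stochastic transitions and at least as many symbols as states. For discrete observations, they showed that four tasks predicting one token from one other token fail, even together. They also showed that predicting the \emph{joint} law of two tokens from a third succeeds when the three are consecutive. They left open the effect of changing the number of predicted or observed tokens, and the case of more general HMMs.

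Their positive result applies Kruskal's theorem to a tensor with one mode for the observed token and one for each predicted token. This needs two predicted tokens, whereas a masked language model outputs one token at a time from a long and irregular context. For such a task we know only the ratios
\[
P(\text{token},\text{context})/P(\text{context}).
\]
Each fiber of the moment tensor has been divided by its own unknown number, which destroys the low-rank structure.

This paper treats tasks with any pattern of masked and observed positions, and HMMs with any number of states and symbols. There are three takeaways.
\begin{itemize}[leftmargin=*]
\item With more symbols than states, identifiability has a complete classification. Only two features of a family of tasks matter: whether some task involves three tokens, and the greatest common divisor of the distances between tokens (Section~\ref{sec:under}).
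\item With at most as many symbols as states, the number three is replaced by $\Theta(\log_d k)$. Every task of that size determines a generic HMM, up to the ambiguity caused by the same common divisor. This holds even if it predicts a single binary token (Section~\ref{sec:over}).
\item A predictor can be viewed as a collection of projections of unknown points by unknown linear maps. The tokens on one side of a cut select the point, and those on the other side select the map. Our main technical result is that these projections determine the points and the maps.
\end{itemize}

Section~\ref{sec:setup} gives the definitions and Section~\ref{sec:results} states the results. Section~\ref{sec:proofs} contains the main proofs, with two ingredients deferred to the appendix. We close with related work and open questions.

\section{Setup}\label{sec:setup}

We write $D_y$ for the diagonal matrix with diagonal $y$, and $y\circ y'$ and $y/y'$ for entrywise products and quotients. The symbol $\propto$ means equality up to a nonzero scalar. The pairing $\ip{f}{p}=f^\top p$ is bilinear, also over $\C$. A \emph{monomial} matrix is a permutation matrix times an invertible diagonal matrix.

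\subsection{Models}

Fix $k,d\ge2$. An HMM has hidden states $h_t\in[k]$, tokens $x_t\in[d]$, and column-stochastic matrices $T\in\R^{k\times k}$ and $O\in\R^{d\times k}$ with
\[
P(h_{t+1}=i\mid h_t=j)=T_{ij},\qquad P(x_t=a\mid h_t=j)=O_{aj}.
\]
The hidden chain is stationary with marginal $\pi$, which need not be uniform. We write $o_a\in\R^k$ for row $a$ of $O$, so that $\sum_a o_a=\one$. The \emph{free entries} of the model are those outside the last rows of $O$ and $T$. There are $k(k+d-2)$ of them, and ``almost every'' refers to Lebesgue measure on these entries.

\subsection{Masked prediction tasks}

A \emph{task} $x_S|x_C$ consists of disjoint finite sets of positions $S\neq\emptyset$ and $C$. Its \emph{size} is $|S|+|C|$. Under the cross-entropy loss, or the squared loss on one-hot encodings, the optimal predictor is $P(x_S\mid x_C)$. A \emph{family} $\cF$ is any nonempty set of tasks. For example, predicting several masked tokens with separate output heads is a family of tasks with $|S|=1$. The \emph{stride} of $\cF$ is
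\[
\gamma=\gcd\{\,|t-t'| : t,t' \text{ are positions of a common task in }\cF\,\}.
\]

We compare the true model with a \emph{rival} $(\tO,\tT,\tilde\pi)$, which may be any stationary HMM on the same symbols with at most $k$ states. Its matrices may have zeros or be rank deficient. We delete states that it never visits, so $\tilde\pi>0$. Our true models give positive probability to every context.

\begin{definition*}[Identifiability from a family of tasks]
A rival \emph{matches} the true model on $\cF$ if, for every task in $\cF$, it gives positive probability to every context and has the same optimal predictor. Equivalently, for every task there is a function $w>0$ with
\begin{equation}\label{eq:match}
\tilde P(x_{S\cup C})=w(x_C)\,P(x_{S\cup C}).
\end{equation}
The family \emph{identifies} $(O,T)$ if every matching rival equals $(O,T)$ after its states are relabeled.
\end{definition*}

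\subsection{Assumptions}

All assumptions concern the true model only. The first is in force throughout.

\begin{assumption}[Positivity]\label{a:pos}
All entries of $O$ and $T$ are positive, and $T$ is invertible.
\end{assumption}

Call a family of nonzero vectors a \emph{frame} if the only matrices having all of them as eigenvectors are the multiples of the identity. A frame spans the space, and its image under an invertible matrix is a frame. A family is a frame if it contains $k+1$ vectors of which every $k$ are linearly independent.

\begin{assumption}[Frame]\label{a:frame}
The rows $o_1,\dots,o_d$ form a frame in $\R^k$.
\end{assumption}

Assumption~\ref{a:frame} forces $d>k$. For $d\le k$ we use the following one.

\begin{assumption}[Genericity]\label{a:gen}
The free entries of $(O,T)$ are algebraically independent over $\Q$.
\end{assumption}

Almost every model is generic in this sense. A nonzero rational function of the free entries with rational coefficients cannot vanish at a generic model. So a generic model satisfies Assumption~\ref{a:frame} when $d>k$, and it always has the following properties:
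\begin{enumerate}[label=(G\arabic*),leftmargin=*]
\item $O$ has rank $\min(d,k)$, and $o_1/o_2$ has distinct entries;
\item $T^u$ has distinct eigenvalues for every $u\ge1$;
\item the symmetric parts of $D_\pi,TD_\pi,\dots,T^{k-1}D_\pi$ are linearly independent.
\end{enumerate}
For (G2) and (G3), a witness is any positive symmetric stochastic $T$ with distinct positive eigenvalues.

\subsection{Messages and projective reconstruction}\label{sec:messages}

We use two reductions. First, if \eqref{eq:match} holds, then it still holds after all but one position of $S$ are moved to $C$. So to prove uniqueness we may assume that each task has one masked token. Second, we may reverse time in both models and in all tasks. This keeps $O$ and $\pi$ and replaces $T$ by $D_\pi T^\top D_\pi^{-1}$. It is a rational involution, and it preserves each of our assumptions.

Consider a task with positions $t_1<\dots<t_n$, gaps $g_j=t_{j+1}-t_j$, and masked position $t_m$. For token values $a_1,\dots,a_n$, define the forward and backward messages
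\[
\alpha_1=\pi,\quad \alpha_{j+1}=T^{g_j}(o_{a_j}\circ\alpha_j),\qquad
\beta_n=\one,\quad \psi_j=o_{a_j}\circ\beta_j,\quad \beta_{j}=(T^{g_j})^\top\psi_{j+1}.
\]
The vector $\alpha_j$ depends only on $a_{<j}$, and $\beta_j$ only on $a_{>j}$. The probability of $(a_1,\dots,a_n)$ is $\ip{\psi_j}{\alpha_j}$ for every $j$, and the optimal predictor is proportional to $O(\alpha_m\circ\beta_m)$. The messages of a rival carry tildes.

\begin{definition*}[Rigid configuration]
A \emph{configuration} consists of finitely many points $p_L\in\C^k$, $L\in\cL$, and pairs $(f^+_R,f^-_R)\in\C^k\times\C^k$, $R\in\cR$, with all $\ip{f_R^\pm}{p_L}\ne0$. Its \emph{ratios} are the numbers $\ip{f_R^+}{p_L}/\ip{f_R^-}{p_L}$. A second configuration is \emph{equivalent} to it if there are an invertible $G$ and scalars $c_R\neq0$ with
\[
\tilde p_L\propto Gp_L,\qquad G^\top\tilde f^\pm_R=c_Rf^\pm_R\qquad\text{for all }L,R.
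\]
A configuration is \emph{rigid} if every configuration with the same ratios is equivalent to it.
\end{definition*}

For $j\le m$, the \emph{configuration at cut $j$} has one point $\alpha_j$ for each value of $a_{<j}$. It has one pair for each choice of the observed tokens $(a_i)_{i\ge j,\,i\ne m}$ and of two distinct values of $a_m$; the pair consists of the two resulting vectors $\psi_j$. By \eqref{eq:match}, a matching rival gives a configuration with the same ratios. If the rival has fewer than $k$ states, we pad its messages with zeros.

\section{Identifiability from masked prediction tasks}\label{sec:results}

A family of stride $\gamma$ sees the transition matrix only through $T^\gamma$. The most it can determine is therefore $(O,T^\gamma)$. We show that it determines all of this as soon as one task is large enough.

\subsection{More symbols than states}\label{sec:under}

\begin{theorem}[Classification of all families, $d>k$]\label{thm:under}
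Let $(O,T)$ satisfy Assumptions~\ref{a:pos} and~\ref{a:frame}, and let $\cF$ be any family, with stride $\gamma$.
\begin{enumerate}[label=(\alph*)]
\item If some task in $\cF$ has size at least $3$, then a rival matches on $\cF$ if and only if, after relabeling, $\tO=O$ and $\tT^\gamma=T^\gamma$.
\item If every task in $\cF$ has size at most $2$, then $\cF$ does not identify $(O,T)$.
\end{enumerate}
\end{theorem}

For example, each of the tasks $x_2|x_1,x_3$ and $x_3|x_1,x_2$ identifies the model. So does $x_3|x_1,x_6$, in which no two tokens are adjacent. The family of all pairwise tasks at all distances does not.

Assumption~\ref{a:frame} cannot be weakened to full column rank. Let states and tokens take values $\pm1$, with $\E[h_{t+1}|h_t]=\mu h_t$ and $\E[x_t|h_t]=\eta h_t$. Then
\[
\E[x_2\mid x_1,x_3]=\frac{\mu\eta^2}{1+\mu^2\eta^2}\,(x_1+x_3),
\]
so a whole curve of parameters $(\mu,\eta)$ shares this predictor.

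\subsection{At most as many symbols as states}\label{sec:over}

When $d<k$, the output of the predictor no longer determines the posterior of the hidden state, even if $O$ is known. Nevertheless the same conclusion holds once a task has logarithmically many tokens.

\begin{theorem}[Every task of logarithmic size suffices, $d\le k$]\label{thm:over}
Let $d\le k$, and let $(O,T)$ satisfy Assumptions~\ref{a:pos} and~\ref{a:gen}. Let $\cF$ be any family, with stride $\gamma$.
\begin{enumerate}[label=(\alph*)]
\item If some task in $\cF$ has size at least $14\lceil\log_dk\rceil+10$, then a rival matches on $\cF$ if and only if, after relabeling, $\tO=O$ and $\tT^\gamma=T^\gamma$.
\item If $\cF$ is a single task of size at most $2\log_dk$, then $\cF$ does not identify $(O,T)$.
\end{enumerate}
\end{theorem}

One set of models, of full measure, works for all families at once. The bound does not depend on the gaps, which may be arbitrarily long and all different. The main ingredient is the following statement, proved in Appendix~\ref{app:rigid}.

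\begin{proposition}[Messages are rigid]\label{prop:rigid}
Let $\ell=\lceil\log_dk\rceil$, and suppose $j\ge4\ell+1$ and $m-j\ge3\ell+2$. Under Assumptions~\ref{a:pos} and~\ref{a:gen}, the configuration at cut $j$ is rigid, and every $k$ of its points are linearly independent.
\end{proposition}

\textit{Proof sketch for Theorem~\ref{thm:over}.} To prove Proposition~\ref{prop:rigid}, we pass to a limit of HMMs whose messages lie on the moment curve. There the ratios are powers of M\"obius functions, and a Wronskian argument gives rigidity on a whole neighborhood. Rigidity at four consecutive cuts shows that the rival differs from the truth by diagonal rescalings. Some of these turn the model into another valid HMM, for instance by exponentially tilting the token frequencies. To exclude them, we show that they have too few degrees of freedom to depend on every row of $O$. An identity at one row then becomes a polynomial identity, and a substitution shows that the rescaling is trivial.

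\subsection{Consequences}

\begin{corollary}[Criterion for identifiability]\label{cor:iff}
Let $k\ge3$.
\begin{enumerate}[label=(\alph*)]
\item If $d>k$, a family identifies almost every HMM if and only if it has a task of size at least $3$ and has stride $1$.
\item If $d\le k$, a family with a task of size at least $14\lceil\log_dk\rceil+10$ identifies almost every HMM if and only if it has stride $1$.
\end{enumerate}
For $k=2$, both statements hold with ``odd stride'' in place of ``stride $1$''.
\end{corollary}

\begin{corollary}[Stability]\label{cor:stable}
Let $(O,T)$ satisfy Assumptions~\ref{a:pos} and~\ref{a:gen}, let a finite family $\cF$ identify it, and let $\eta>0$. There is a constant $c$ with the following property. If a $k$-state rival has all entries at least $\eta$, and its predictors on $\cF$ are entrywise within $\varepsilon$ of the true ones, then its parameters are within $c\varepsilon$ of $(O,T)$ after relabeling.
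\end{corollary}

The constant depends on the model, on $\cF$ and on $\eta$. We do not claim that it is polynomial in $k$.

\section{Proofs}\label{sec:proofs}

In part (a) of both theorems the ``if'' direction is immediate. The positive matrix $T^\gamma$ has a unique stationary distribution, so $(O,T^\gamma)$ determines the joint law of the tokens of each task. Sections~\ref{sec:pf-under} and~\ref{sec:pf-over} prove the converses. Section~\ref{sec:pf-neg} proves the remaining statements.

\subsection{Proof of Theorem~\ref{thm:under}(a): three tokens suffice}\label{sec:pf-under}

The following lemma is a version of simultaneous diagonalization \citep{harshman} that tolerates an unknown scalar on every fiber.

\begin{lemma}\label{lem:grid}
Let $(u_a)$ be a frame in $\R^k$, and let $(v_b)$ be positive vectors that span $\R^k$. Suppose that a $k\times k$ matrix $H$ and vectors $\tilde u_a,\tilde v_b$ satisfy $H(\tilde u_a\circ\tilde v_b)\propto u_a\circ v_b$ for all $a,b$. Then $H$ is monomial.
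\end{lemma}

\begin{proof}
The matrix $M_b=D_{v_b}^{-1}HD_{\tilde v_b}$ sends each $\tilde u_a$ to a nonzero multiple of $u_a$. So it is invertible, and $M_bM_1^{-1}$ has every $u_a$ as an eigenvector. Hence $M_bM_1^{-1}$ is scalar, which says that $H^{-1}D_{v_b/v_1}H\propto D_{\tilde v_b/\tilde v_1}$. The vectors $v_b/v_1$ span $\R^k$, so $H^{-1}DH$ is diagonal for every diagonal $D$. Taking $D$ with distinct entries shows that $H$ is monomial.
\end{proof}

\paragraph{Step 1: the emission matrix.}
Take a task of size $n\ge3$. As a token next to index $m$ varies, the vectors $\alpha_m\circ\beta_m$ span $\R^k$. The outputs of the predictor therefore span the column space of $O$. So a matching rival has $k$ states, and $\tO=OH$ for an invertible $H$ with $\one^\top H=\one^\top$. Equality of the predictors becomes
\begin{equation}\label{eq:post}
H(\tilde\alpha_m\circ\tilde\beta_m)\propto\alpha_m\circ\beta_m\qquad\text{for all contexts}.
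\end{equation}

Suppose $1<m<n$. Fix all observed tokens except $a_{m-1}$ and $a_{m+1}$. The vectors $\alpha_m$ then form a frame, and the vectors $\beta_m$ are positive and span. By Lemma~\ref{lem:grid}, $H$ is monomial. Its columns sum to one, so it is a permutation.

Suppose $m=n$; the case $m=1$ follows by time reversal. With $H'=T^{-g_{n-1}}H\tT^{g_{n-1}}$, equation \eqref{eq:post} reads
\[
H'(\tilde\alpha_{n-1}\circ\tilde o_b)\propto\alpha_{n-1}\circ o_b\qquad\text{for all } b.
\]
As $a_{n-2}$ varies, the vectors $\alpha_{n-1}$ form a frame. So $H'$ is monomial. Its columns sum to one, and we relabel the rival so that $H'=I$. Fixing the earlier tokens now gives an invertible diagonal $D$ with $\tilde o_b\propto Do_b$ for all $b$. Since $\tilde o_b=H^\top o_b$, Assumption~\ref{a:frame} gives $H^\top\propto D$. A diagonal matrix whose columns sum to one is the identity.

In each case we have $\tO=O$ after relabeling.

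\paragraph{Step 2: the transition matrix.}
Now take any task in $\cF$ of size $n\ge2$. Equation \eqref{eq:post} holds with $H=I$. The messages $\alpha_m$ and $\beta_m$ depend on disjoint sets of tokens. So there is an invertible diagonal $G_m$, independent of the context, with $\tilde\alpha_m\propto G_m\alpha_m$ and $\tilde\beta_m\propto G_m^{-1}\beta_m$.

Suppose that $m\le j<n$, that $G_j$ is invertible and diagonal, and that $\tilde\beta_j\propto G_j^{-1}\beta_j$ for all contexts. Varying $a_{j+1}$ and using Assumption~\ref{a:frame} gives
\[
(\tT^{g_j})^\top D_{\tilde\beta_{j+1}}\propto G_j^{-1}(T^{g_j})^\top D_{\beta_{j+1}}.
\]
Hence $\tT$ is invertible, $G_{j+1}:=\tT^{g_j}G_jT^{-g_j}$ is diagonal, and $\tilde\beta_{j+1}\propto G_{j+1}^{-1}\beta_{j+1}$. Likewise, suppose that $j<m$ and $\tilde\alpha_{j+1}\propto G_{j+1}\alpha_{j+1}$. Varying $a_j$ gives $\tT^{g_j}D_{\tilde\alpha_j}\propto G_{j+1}T^{g_j}D_{\alpha_j}$. Hence $\tT$ is invertible, $G_j:=\tT^{-g_j}G_{j+1}T^{g_j}$ is diagonal, and $\tilde\alpha_j\propto G_j\alpha_j$.

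We obtain diagonal matrices $G_1,\dots,G_n$ with $\tT^{g_j}G_j=G_{j+1}T^{g_j}$. Since $\tilde\beta_n=\beta_n=\one$, we have $G_n=cI$. Summing columns gives $\one^\top G_j=\one^\top G_{j+1}T^{g_j}$, so $G_j=cI$ for all $j$ by downward induction. Thus $\tT^{g}=T^{g}$ for every gap $g$ of every task. The integers $u$ with $\tT^u=T^u$ form a group, so $\tT^\gamma=T^\gamma$. \qed

\subsection{Proof of Theorem~\ref{thm:over}(a): logarithmically many tokens suffice}\label{sec:pf-over}

The \emph{cross-ratios} of a matrix $X$ without zero entries are the numbers $X_{ij}X_{11}/(X_{i1}X_{1j})$. They do not change when rows and columns are rescaled. The next lemma is proved in Appendix~\ref{app:cross}.

\begin{lemma}\label{lem:cross}
Let $g\ne g'$ be positive integers. Under Assumptions~\ref{a:pos} and~\ref{a:gen}, the entries of $T$ are algebraic over the field generated by the cross-ratios of $T^g$ and $T^{g'}$.
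\end{lemma}

Let $\ell=\lceil\log_dk\rceil$, and fix a matching rival and a task of size $n\ge14\ell+10$. Reversing time if necessary, we may assume $m\ge7\ell+6$. Put $J=4\ell+1$. Proposition~\ref{prop:rigid} applies at the cuts $j=J,\dots,J+3$. So the rival has $k$ states, and there are invertible complex matrices $G_j$ with
\begin{equation}\label{eq:gauge}
\tilde\alpha_j\propto G_j\alpha_j,\qquad G_j^\top\tilde\psi_j\propto\psi_j\qquad\text{for all token values},
\end{equation}
where the scalar in the second relation does not depend on the masked value $a_m$.

\paragraph{Step 1: the rival is a diagonal rescaling.}
Let $j\in\{J,J+1,J+2\}$ and $a\in[d]$. By \eqref{eq:gauge} at cuts $j$ and $j+1$,
\[
\tT^{g_j}D_{\tilde o_a}G_j\,\alpha_j\propto G_{j+1}T^{g_j}D_{o_a}\,\alpha_j .
\]
The points $\alpha_j$ form a frame, so there are scalars $\lambda_{j,a}\ne0$ with $\tT^{g_j}D_{\tilde o_a}G_j=\lambda_{j,a}G_{j+1}T^{g_j}D_{o_a}$. In particular $\tT$ and $D_{\tilde o_a}$ are invertible. Put $\delta_j=\sum_a\lambda_{j,a}o_a$. Summing over $a$, and then dividing each equation by the sum, gives
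\begin{equation}\label{eq:conj}
\tT^{g_j}G_j=G_{j+1}T^{g_j}D_{\delta_j},\qquad G_j^{-1}D_{\tilde o_a}G_j=\lambda_{j,a}D_{o_a/\delta_j}.
\end{equation}
Thus $G_j^{-1}D_{\tilde o_1/\tilde o_2}G_j\propto D_{o_1/o_2}$, and $G_j$ is monomial by (G1). The permutation is the same for the three values of $j$, because a positive vector with distinct entries is not proportional to a nontrivial permutation of itself. Relabel the rival so that $G_J,G_{J+1},G_{J+2}$ are diagonal.

Now $\delta_j\propto o_1/\tilde o_1$ for each $j$. Let $\delta$ be the multiple of this vector whose first entry is $1$; it is positive. Writing $g=g_J$ and $g'=g_{J+1}$, we have nonzero scalars $\lambda_a$ with
\begin{gather}
\tilde o_a=\lambda_a\,o_a/\delta,\qquad \delta=\textstyle\sum_a\lambda_ao_a,\label{eq:O}\\
\tT^{g}\propto G_{J+1}T^{g}D_\delta G_J^{-1},\qquad \tT^{g'}\propto G_{J+2}T^{g'}D_\delta G_{J+1}^{-1}.\label{eq:T}
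\end{gather}

\paragraph{Step 2: $T$ is algebraic over $\Q(\tT,\delta)$.}
If $g\neq g'$, this follows from \eqref{eq:T} and Lemma~\ref{lem:cross}. If $g=g'$, compare the two expressions in \eqref{eq:T}. Since $T^gD_\delta$ has no zero entries, $G_{J+1}\propto G_J$. So
\[
\tT^gD_\delta^{-1}=\kappa\,G_JT^gG_J^{-1}
\]
for some $\kappa\ne0$. By (G2) this matrix has distinct eigenvalues. One of them is $\kappa$, with left eigenvector $\one^\top G_J^{-1}$. Hence $\kappa$, the matrix $G_J$ up to scale, and $T^g$ are algebraic over $\Q(\tT,\delta)$. So is $T$, since it has the eigenvectors of $T^g$ and its eigenvalues are $g$-th roots of those of $T^g$.

\paragraph{Step 3: $\tO=O$.}
Let $W\subseteq\C^k$ be the span of $o_1,\dots,o_d$. It has dimension $d$, and it contains $\one$ and $\delta$. Let $K\subset\C$ be the algebraic closure of the field generated by $T$, $\tT$, $\delta$ and the ratios of the Pl\"ucker coordinates of $W$. The pairs $(W,\delta)$ with $\one,\delta\in W$ and with $\delta$ normalized as above form a variety of dimension $(d-1)(k-d)+(d-1)$. By Step 2,
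\[
\operatorname{trdeg}_\Q K\le k(k-1)+(d-1)(k-d+1).
\]
By Assumption~\ref{a:gen}, $\Q(O,T)$ has transcendence degree $k(k-1)+k(d-1)$. Therefore
\[
\operatorname{trdeg}_K K(O)\ge(d-1)^2>d(d-2).
\]
The rows of $O$ are linearly independent and sum to $\one$, so $O$ is a rational function of the $d$ projective points $[o_1],\dots,[o_d]\in\mathbb P(W)$. One of these points, say $[o_a]$, must then have transcendence degree $d-1=\dim\mathbb P(W)$ over $K$. Consequently, \emph{a homogeneous polynomial over $K$ that vanishes at $o_a$ vanishes on all of $W$.}

For $y,v\in\C^k$, let $\Psi(y;v)$ be the vector $\psi_J$ computed with $y$ in place of the row of every observed token, and $v$ in place of the row of the masked token. Let $\tilde\Psi(y;v)$ be $G_J^\top$ times the analogous vector of the rival, computed with $y/\delta$ and $v/\delta$. By \eqref{eq:T} we can scale $G_J$ to have entries in $K$. Both maps are then polynomial over $K$, linear in $v$, and homogeneous of degree $n-J$ in $y$.

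Apply \eqref{eq:gauge} with every observed token equal to $a$. By \eqref{eq:O}, there is $c\ne0$ with
\[
\lambda_b\,\tilde\Psi(o_a;o_b)=c\,\Psi(o_a;o_b)\qquad\text{for all }b\in[d].
\]
Take $b=a$, and separately sum over $b$. At $y=o_a$ we find that $\tilde\Psi(y;y)$ is parallel to $\Psi(y;y)$, and that $\tilde\Psi(y;\delta)$ is parallel to $\Psi(y;\one)$. These statements are the vanishing of homogeneous $2\times2$ minors, so they hold for all $y\in W$.

We claim that the entries of $\Psi(y;y)$ have no common factor as polynomials on $W$, and likewise for $\Psi(y;\one)$. If $y$ has no zero entry, each of these vectors is an invertible matrix applied to $\one$, so it is nonzero. An irreducible common factor must therefore be a coordinate $y_i$. Consider $y=o_1-O_{1i}\one\in W$. It has $y_i=0$, and its other entries are algebraically independent over $\Q(T)$. Both vectors are nonzero polynomials in those entries, as one sees by setting them all to $1$ and using $T>0$. So neither vanishes at this $y$, which proves the claim.

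By unique factorization and equality of degrees, there are constants $c_1$ and $c_2=c\neq0$ with
\[
\tilde\Psi(y;y)=c_1\Psi(y;y),\qquad\tilde\Psi(y;\delta)=c_2\Psi(y;\one)\qquad\text{for all }y\in W.
\]
At $y=\delta$ the left sides coincide, so $\Psi(\delta;\,c_1\delta-c_2\one)=0$. Since $\delta>0$, the map $v\mapsto\Psi(\delta;v)$ has the form $M(v\circ\beta)$ with $M$ invertible and $\beta>0$. It is therefore injective. So $\delta$ is constant, that is, $\delta=\one$. By \eqref{eq:O} and the independence of the rows, all $\lambda_a=1$ and $\tO=O$.

\paragraph{Step 4: $\tT^\gamma=T^\gamma$.}
Step 2 now says that $T$ is algebraic over $\Q(\tT)$. Since $\Q(T)$ has the largest possible transcendence degree $k(k-1)$, the matrix $\tT$ is algebraic over $\Q(T)$. So is $\tilde\pi$, because $\tT^g$ is positive by \eqref{eq:T}.

Take any task in $\cF$, reduced to one masked position $t$ with context $C$. The equations
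\[
\tilde P(x_t,x_C)\,P(x_C)=P(x_t,x_C)\,\tilde P(x_C)
\]
are polynomial in the free entries of the common matrix $O$, with coefficients algebraic over $\Q(T)$. By Assumption~\ref{a:gen} they hold identically in those entries. Substitute $o_1=\varepsilon y$ and $o_2=\one-\varepsilon y$ with $y\in\R^k$ arbitrary, and set the other rows to zero.

Let $x_t=1$ and let all other tokens equal $2$. The coefficient of $\varepsilon$ gives $\tilde\pi^\top y=\pi^\top y$, so $\tilde\pi=\pi$. Next, change the token at one position $t'\in C$ to $1$, and put $u=|t-t'|$. The coefficient of $\varepsilon^3$ gives, after cancelling the polynomial $\pi^\top y$,
\begin{equation}\label{eq:sym}
y^\top(\tT^u-T^u)D_\pi\,y=0\qquad\text{for all }y.
\end{equation}

The positive matrices $X=T^gD_\pi$ and $\tilde X=\tT^gD_\pi$ have the same row and column sums. By \eqref{eq:T}, $\log(\tilde X_{ij}/X_{ij})$ is a function of $i$ plus a function of $j$. Hence $\sum_{ij}(\tilde X_{ij}-X_{ij})\log(\tilde X_{ij}/X_{ij})=0$. Every term is nonnegative, so $\tT^g=T^g$. (This is the uniqueness part of the matrix scaling theorem of \citet{sinkhorn}.)

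Thus $\tT$ commutes with $T^g$, and by (G2) it is a polynomial in $T$. So $\tT^u-T^u$ is a polynomial in $T$ of degree less than $k$. By \eqref{eq:sym} and (G3) it is zero. The numbers $u$ obtained from all tasks have greatest common divisor $\gamma$, so $\tT^\gamma=T^\gamma$. Since $\tilde\pi=\pi$, this conclusion is unaffected by the time reversal. \qed

\subsection{Nonidentifiability and the corollaries}\label{sec:pf-neg}

\paragraph{Proof of Theorem~\ref{thm:under}(b).}
We extend the rotation construction of \citet{liu22}. Choose a distribution $\tilde\pi$ close to $\pi$ that is not a permutation of $\pi$. Let $U$ be an orthogonal matrix close to $I$ with $U\sqrt\pi=\sqrt{\tilde\pi}$, and put $H=D_{\tilde\pi}^{1/2}UD_\pi^{-1/2}$. Then $\one^\top H=\one^\top$, $H\pi=\tilde\pi$ and $HD_\pi H^\top=D_{\tilde\pi}$. The matrices $\tO=OH^{-1}$ and $\tT=HTH^{-1}$ are positive and column-stochastic, and $\tilde\pi$ is stationary for $\tT$. For every $u\ge1$,
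\[
\tO\,\tT^uD_{\tilde\pi}\tO^\top=O\,T^uD_\pi O^\top.
\]
So every pair of tokens has the same law under the two models. \qed

\paragraph{Proof of Theorem~\ref{thm:over}(b).}
The law of $n\le2\log_dk$ tokens is a rational function of $k(k+d-2)\ge k^2$ free entries. It takes values in a simplex of dimension $d^n-1<k^2$. At a generic model the differential has its maximal rank, so its rank is locally constant. By the constant rank theorem, a curve of models has the same law, and hence the same predictor. Only finitely many of them are relabelings. \qed

\paragraph{Proof of Corollary~\ref{cor:iff}.}
It remains to decide when $T^\gamma$ determines $T$. \citet{liu22} gave an example in which it does not; we need an open set of examples. Let $k\ge3$ and $\gamma\ge2$. Choose a real matrix $N$ with zero row and column sums whose eigenvalues on $\one^\perp$ are distinct, nonzero and not all real. Let $T$ be any stochastic matrix close enough to $\one\one^\top/k+sN$, with $s>0$ small. Keep its eigenvectors, and multiply one conjugate pair of eigenvalues by $e^{\pm2\pi\mathrm i/\gamma}$. The result $\tT\neq T$ is real, positive and stochastic, and $\tT^\gamma=T^\gamma$. When $O$ has distinct columns, $(O,\tT)$ is not a relabeling of $(O,T)$.

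For $k=2$ we have $T=\pi\one^\top+\mu(I-\pi\one^\top)$ with $\mu$ real, and knowing $T^\gamma$ amounts to knowing $\pi$ and $\mu^\gamma$. This determines $T$ if $\gamma$ is odd. If $\gamma$ is even and $\mu\neq0$ is small, then $-\mu$ gives a second model. \qed

\paragraph{Proof of Corollary~\ref{cor:stable}.}
The map from parameters to predictors has injective differential at $(O,T)$. Otherwise the constant rank theorem would give a curve of matching models, as above. This proves the bound near each relabeling of $(O,T)$. On the rest of the compact set of rivals, the error of the predictors is continuous and nonzero, so it is bounded below. \qed

\section{Related works}

\paragraph{Masked prediction.}
The closest work is \citet{liu22}, from which we take the question and the two basic obstructions, rotations and matrix roots. Their positive theorem for discrete HMMs concerns two jointly predicted tokens among three consecutive ones. It allows zero entries and $d=k$, so Theorem~\ref{thm:under} does not contain it. They also treat Gaussian emissions, which we do not consider. It is classical that the single-site conditionals at \emph{all} sites determine a positive joint law \citep{besag}; our theorems need the conditional at only one site. Later work studies the statistical efficiency of masked language modeling \citep{li24}, the effect of the mask schedule on recovery of the joint law \citep{cai26}, and estimation of latent-structure distributions by masked diffusion models \citep{wu26}.

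\paragraph{Identifiability of HMMs from joint laws.}
Generic identifiability goes back to \citet{petrie}. \citet{amr} derived it from the theorem of \citet{kruskal}, using Vandermonde emissions as a witness; our special model in Appendix~\ref{app:model} has emissions of this type. \citet{huang} showed that the joint law of $O(\log_dk)$ consecutive tokens suffices. Theorem~\ref{thm:over} attains the same order with arbitrary positions and a single conditional. \citet{sharan} and \citet{bhaskara} give learning algorithms for classes of overcomplete HMMs, and \citet{sivan} gives a polynomial-time decomposition algorithm under Kruskal's condition. All of these methods start from the moment tensor, which our predictors do not directly provide.

\paragraph{Projective reconstruction.}
Recovering points and linear maps from their projective images is a central problem in multi-view geometry. \citet{hs} treat maps in general position in arbitrary dimension, using multilinear relations between the images. We cannot apply their result, because we have only finitely many points, and our points and maps are all functions of the same few parameters. The normalization in our compactness argument is the one behind radial isotropic position \citep{barthe,forster}.

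\section{Conclusion}

For generic HMMs, a family with one sufficiently large task determines exactly $(O,T^\gamma)$, however its tokens are divided into masked and observed ones. The required size is exactly three when $d>k$, and has order $\log_dk$ otherwise.

Several questions remain for $d\le k$. Our bounds leave the leading constant between $2$ and $14$, and they do not classify families made of many small tasks. The proof also gives no efficient algorithm. In both regimes, it would be useful to know how the constant in Corollary~\ref{cor:stable} depends on the mask, since this is where tasks that determine the same parameters can still differ.

\appendix

\section{Proof of Proposition~\ref{prop:rigid}: rigidity of the messages}\label{app:rigid}

We first construct a configuration on the moment curve that has a neighborhood of rigid configurations. We then show that it is a limit of message configurations.

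Put $r=k-1$ and $\nu(z)=(1,z,\dots,z^r)$. We identify $f\in\C^k$ with the polynomial $f(z)=\ip{f}{\nu(z)}$. Let $e_\xi$ be the vector with $e_\xi(z)=(z-\xi)^r$. Any $k$ of the $e_\xi$ with distinct $\xi$ form a basis.

\subsection{A rigid configuration on the moment curve}

\begin{lemma}\label{lem:wronski}
There is $\rho\ge1$, depending only on $k$, with the following property. Let $u,v$ be linearly independent complex polynomials of degree at most $k^3$. If $u(\xi^+)v(\xi^-)=u(\xi^-)v(\xi^+)$ with $\xi^+\ne\xi^-$, then the Wronskian $u'v-uv'$ has a zero within distance $\rho|\xi^+-\xi^-|$ of $\xi^+$.
\end{lemma}

\begin{proof}
By an affine change of variable, take $\xi^+=0$ and $\xi^-=1$. The plane spanned by $u$ and $v$ contains a nonzero polynomial vanishing at $0$ and $1$. Such planes form a compact subset of the Grassmannian. Each has a basis with degrees $n_1<n_2$ and $n_2\ge2$. Its Wronskian has degree $n_1+n_2-1\ge1$, and so has a zero. By Hurwitz's theorem, the smallest modulus of a zero is locally bounded on this compact set. Hence it is bounded.
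\end{proof}

\begin{lemma}\label{lem:open}
Let $\cX_0$ be a configuration with $p_L=\nu(z_L)$ and $f_R^\pm=e_{\xi_R^\pm}$. Suppose that
\begin{enumerate}[label=(\roman*)]
\item the $z_L$ are distinct, $|\cL|\ge k^4$, and $\xi_R^+\ne\xi_R^-$ for all $R$;
\item there is $\cR_0\subseteq\cR$ with $|\cR_0|\ge3k^3$ such that the closed discs with center $\xi_R^+$ and radius $\rho|\xi_R^+-\xi_R^-|$, for $R\in\cR_0$, are disjoint.
\end{enumerate}
Then every configuration close enough to $\cX_0$ is rigid.
\end{lemma}

\begin{proof}
The Wronskian in Lemma~\ref{lem:wronski} has fewer than $2k^3$ zeros. So (ii) gives the following test.
\begin{quote}
$(\star)$ If polynomials $u,v$ of degree at most $k^3$ satisfy $u(\xi_R^+)v(\xi_R^-)=u(\xi_R^-)v(\xi_R^+)$ for all but at most $k^3$ of the $R\in\cR_0$, then they are linearly dependent.
\end{quote}
Steps 1--3 show that a configuration with the same ratios as one near $\cX_0$ is itself near $\cX_0$, up to equivalence. Steps 4 and 5 prove uniqueness near $\cX_0$.

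\paragraph{Step 1: the pairs determine the points.}
Suppose that $v\in\C^k$ satisfies $f_R^-(z_L)\ip{f_R^+}{v}=f_R^+(z_L)\ip{f_R^-}{v}$ for one $L$ and all $R$. By $(\star)$, the polynomials $\xi\mapsto\ip{e_\xi}{v}$ and $\xi\mapsto\ip{e_\xi}{\nu(z_L)}$ are linearly dependent. So $v$ is a multiple of $\nu(z_L)$.

\paragraph{Step 2: the ratios determine the pairs.}
We prove this in a form that allows vanishing pairings. Let $1\le k'\le k$, and let $\cL'\subseteq\cL$ have $(r^2+1)k'$ elements. Let $q_L\in\C^{k'}$, $L\in\cL'$, be nonzero vectors such that every linear hyperplane misses more than $r^2$ of them. Let $(\phi_R^+,\phi_R^-)\ne(0,0)$ be pairs of vectors in $\C^{k'}$ with
\begin{equation}\label{eq:limit}
f_R^-(z_L)\ip{\phi_R^+}{q_L}=f_R^+(z_L)\ip{\phi_R^-}{q_L}\qquad(L\in\cL',\ R\in\cR).
\end{equation}
We claim that $k'=k$, and that $G^\top\phi_R^\pm=c_Rf_R^\pm$ for an invertible $G$ and scalars $c_R\ne0$.

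Let $A(z)$ be the matrix with rows $f_R^-(z)\phi_R^+-f_R^+(z)\phi_R^-$. Its entries have degree at most $r$, and $A(z_L)q_L=0$. Its $k'\times k'$ minors have degree at most $k'r<|\cL'|$, so they vanish identically. Let $\Delta(z)$ be a nonzero minor of the largest possible size; it has degree at most $r^2$. Cramer's rule gives polynomial vectors of degree at most $r^2$ that form a basis of $\ker A(z)$ wherever $\Delta(z)\neq0$.

The $q_L$ with $\Delta(z_L)\ne0$ still span $\C^{k'}$. Choose a basis among them, and interpolate their coefficients in the kernel basis by polynomials of degree less than $k'$. This gives a polynomial vector $q(z)$ of degree at most $r^2+r$ whose coordinates are linearly independent and which satisfies $A(z)q(z)=0$. Let $\cU$ be the $k'$-dimensional space spanned by its coordinates. Since $f_R^+$ and $f_R^-$ are coprime, there are polynomials $w_R\ne0$ with
\[
\ip{\phi_R^\pm}{q(z)}=w_R(z)\,(z-\xi_R^\pm)^r\in\cU .
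\]

The Wronskian of $\cU$ is nonzero and has degree less than $k^3$. Call $\xi$ \emph{ordinary} if it is not a zero of this Wronskian. At an ordinary point, nonzero elements of $\cU$ vanish to order at most $k'-1$, and those of order $k'-1$ are proportional to each other. For all but at most $k^3$ of the $R\in\cR_0$, both $\xi_R^+$ and $\xi_R^-$ are ordinary. Hence $k'-1\ge r$, that is, $k'=k$.

Define the polynomial $\omega$ by
\[
\det\big[q(\xi),\,q'(\xi),\,\dots,\,q^{(r-1)}(\xi),\,q(z)\big]=(z-\xi)^r\,\omega(\xi,z).
\]
It has degree at most $k^3$ in $\xi$. For ordinary $\xi$, the left side is a nonzero element of $\cU$ that vanishes to order $r$ at $\xi$. So $\omega(\xi_R^+,\cdot)\propto w_R\propto\omega(\xi_R^-,\cdot)$ whenever both points are ordinary. By $(\star)$, the coefficients of any two powers of $z$ in $\omega$ are linearly dependent polynomials in $\xi$. Thus $\omega(\xi,z)=c(\xi)w(z)$.

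It follows that $\cU$ contains $w(z)e_\xi(z)$ for every ordinary $\xi$. These span $\cU$, so $q(z)=w(z)G\nu(z)$ with $G$ invertible. The equation $A(z)q(z)=0$ now reads
\[
f_R^-(z)\,(G^\top\phi_R^+)(z)=f_R^+(z)\,(G^\top\phi_R^-)(z).
\]
The claim follows, because $f_R^+$ and $f_R^-$ are coprime of degree $r$.

\paragraph{Step 3: compactness.}
Let $\cX_i\to\cX_0$, and let $\tilde\cX_i$ have the same ratios as $\cX_i$. We claim that, along a subsequence, $\tilde\cX_i$ is equivalent to a configuration that tends to $\cX_0$.

The points of $\tilde\cX_i$ are nonzero. Repeatedly remove from them a basis of the span of those that remain. The successive spans are nested, and $|\cL|>r^2k(k+1)/2$. So some nonzero subspace $V$ occurs at least $r^2+1$ times. Let $k'=\dim V$, and let $\cL'$ index $r^2+1$ disjoint bases of $V$. Along a subsequence, $k'$ and $\cL'$ do not depend on $i$.

Identify $V$ with $\C^{k'}$. By Hadamard's inequality for each basis, the function $H\mapsto\sum_{L\in\cL'}\log\|H\tilde p_L\|$ is bounded below on $\mathrm{SL}_{k'}(\C)$. Change coordinates by an $H$ that comes within $1/i$ of the infimum, and then scale these points to unit length. Restrict each pair of $\tilde\cX_i$, viewed as a pair of linear forms, to $V$. It stays nonzero, and we scale the pair to unit length. Along a subsequence, the points and pairs converge to limits $q_L$ and $\phi_R^\pm$ that satisfy \eqref{eq:limit}. By the choice of coordinates,
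\[
\sum_{L\in\cL'}\log\|Hq_L\|\ge0\qquad\text{for all }H\in\mathrm{SL}_{k'}(\C).
\]
Suppose that a hyperplane contains $N$ of the $q_L$. Let $H$ act as $1/2$ on it and as $2^{k'-1}$ on its orthogonal complement. The inequality gives $N\le(k'-1)(|\cL'|-N)$. So the hyperplane misses at least $|\cL'|/k'=r^2+1$ of the points.

Step 2 now gives $k'=k$. It also shows that, after an equivalence, the pairs of $\tilde\cX_i$ converge to those of $\cX_0$. Scale all points of $\tilde\cX_i$ to unit length and pass to a convergent subsequence. By Step 1, the limit of the point $L$ is a nonzero multiple of $\nu(z_L)$. A final rescaling proves the claim.

\paragraph{Step 4: infinitesimal rigidity.}
Let $(\dot p_L,\dot f_R^\pm)$ be a direction at $\cX_0$ in which all ratios have derivative zero. We claim that it is tangent to the equivalence class of $\cX_0$. The hypothesis says that
\begin{equation}\label{eq:inf}
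f_R^-(z)\big(\dot f_R^+(z)+\ip{f_R^+}{v}\big)=f_R^+(z)\big(\dot f_R^-(z)+\ip{f_R^-}{v}\big)\qquad(R\in\cR)
\end{equation}
holds for $(z,v)=(z_L,\dot p_L)$.

View \eqref{eq:inf} as a linear system for $v$ over $\C(z)$. Its matrix has entries of degree at most $r$ and annihilates $\nu(z)$, so it has some rank $s\le r$. Its right side has degree at most $2r$. The minors of size $s+1$ of the augmented matrix have degree at most $r^2+2r<|\cL|$ and vanish at every $z_L$. So they vanish identically. By Cramer's rule there is a solution $v(z)=q(z)/\Delta(z)$, where now $q$ and $\Delta$ are polynomial with $\deg q\le r^2+r$ and $\deg\Delta\le r^2$.

For $\xi$ with $\Delta(\xi)\ne0$, put $h_\xi(z)=\ip{e_\xi}{v(z)}$ and
\[
\sigma(\xi,z)=(z-\xi)^{-r}\Big(h_\xi(z)-\sum_{i=0}^r\ip{e_\xi}{v^{(i)}(\xi)}\frac{(z-\xi)^i}{i!}\Big).
\]
For all but at most $r^2$ of the $R\in\cR_0$ we have $\Delta(\xi_R^+)\Delta(\xi_R^-)\ne0$. For such $R$, equation \eqref{eq:inf} says that the two rational functions $(\dot f_R^\pm+h_{\xi_R^\pm})/f_R^\pm$ are equal. The one with sign $-$ is regular at $\xi_R^+$. So $\dot f_R^++h_{\xi_R^+}$ vanishes to order at least $r$ there. As $\deg\dot f_R^+\le r$, the common function equals $\sigma(\xi_R^+,\cdot)$ plus a constant. By symmetry it also equals $\sigma(\xi_R^-,\cdot)$ plus a constant.

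Fix $z_1,z_2$ that are not zeros of $\Delta$ and not among the $\xi_R^\pm$. We have shown that the rational function $\xi\mapsto\sigma(\xi,z_1)-\sigma(\xi,z_2)$ takes equal values at $\xi_R^+$ and $\xi_R^-$ for all such $R$. Write it over the denominator $\Delta(\xi)^k(z_1-\xi)^r(z_2-\xi)^r$. Each $\Delta^kv^{(i)}$ with $i\le r$ is a polynomial vector of degree at most $\deg q+r\deg\Delta-i$. So the numerator and denominator have degree at most $r^3+r^2+3r\le k^3$. By $(\star)$, the function is constant.

Hence $\sigma(\xi,z)=a(z)+b(\xi)$ for rational functions $a,b$. By the definition of $\sigma$, the function $z\mapsto\ip{e_\xi}{v(z)-a(z)\nu(z)}$ is then a polynomial of degree at most $r$, for all but finitely many $\xi$. Therefore $v(z)=a(z)\nu(z)+\dot G\nu(z)$ for a constant matrix $\dot G$. Substituting into \eqref{eq:inf} and using coprimality gives scalars $\dot c_R$ with
\[
\dot f_R^\pm+\dot G^\top f_R^\pm=\dot c_Rf_R^\pm .
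\]
Then $\dot p_L-\dot Gp_L$ satisfies the equations of Step 1, so it is a multiple of $p_L$. These are exactly the directions tangent to the equivalence class.

\paragraph{Step 5: conclusion.}
Equivalence classes are the orbits of the group $\Gamma=\mathrm{GL}_k(\C)\times(\C^*)^\cL\times(\C^*)^\cR$. Let $\Sigma$ be an affine subspace through $\cX_0$ that is complementary to the tangent space of its orbit. By Step 4, the map to ratios is an immersion on $\Sigma$ at $\cX_0$, so it is injective on $\Sigma$ near $\cX_0$. The action map on $\Gamma\times\Sigma$ is a submersion at $(1,\cX_0)$, so every configuration near $\cX_0$ is equivalent to one in $\Sigma$ near $\cX_0$. Thus any two configurations near $\cX_0$ with the same ratios are equivalent. By Step 3, no sequence of nonrigid configurations can converge to $\cX_0$.
\end{proof}

\subsection{Approximating this configuration by HMMs}\label{app:model}

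Run $r$ independent copies of the symmetric Markov chain on $\{0,1\}$ with second eigenvalue $\eta\in(0,1)$. The number of copies in state $1$ is a Markov chain on the $k$ states $0,\dots,r$. Let $T_\eta$ be its transition matrix, which is positive. Fix distinct positive numbers $b_1,\dots,b_d$ with $b_d=1$, and let $y_a=(1,b_a,\dots,b_a^r)$.

Compute the messages with transition matrix $T_\eta$ and with $y_a$ in place of $o_a$. The weight $y_a$ is a product over the copies, so they remain independent under the recursions. Hence
\[
\alpha_j\propto\Big(\tbinom ri e^{i\theta_j}\Big)_{i=0}^r,\qquad \psi_j\propto\big(e^{i\zeta_j}\big)_{i=0}^r ,
\]
where $\theta_j$ and $\zeta_j$ are the log-odds of the messages of one copy. With $\varphi_g(\theta)=2\operatorname{artanh}(\eta^g\tanh(\theta/2))$, they satisfy
\[
\theta_1=0,\quad\theta_{j+1}=\varphi_{g_j}(\theta_j+\log b_{a_j}),\qquad
\zeta_n=\log b_{a_n},\quad\zeta_j=\log b_{a_j}+\varphi_{g_j}(\zeta_{j+1}).
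\]
Move the binomial coefficients from $\alpha_j$ to $\psi_j$ by a diagonal change of coordinates. The two vectors become multiples of $\nu(z)$ and $e_\xi$, with $z=e^{\theta_j}>0$ and $\xi=-e^{-\zeta_j}<0$. Rigidity is unaffected by a change of coordinates, and by rescaling each point and each vector $f_R^\pm$ separately. So we may regard the configuration at cut $j$ as having the form in Lemma~\ref{lem:open}.

We check its hypotheses for small $\eta$, with the task fixed. On bounded intervals, $\varphi_g=O(\eta^g)$ and $\varphi_g'=\Theta(\eta^g)$ as $\eta\to0$. In particular all log-odds stay bounded.
\begin{itemize}[leftmargin=*]
\item If two values of $a_{<j}$ last differ at index $i$, their numbers $z$ differ by $\Theta(\eta^{t_j-t_i})$.
\item If two values of $a_{\ge j}$ first differ at index $i$, their numbers $\xi$ differ by $\Theta(\eta^{t_i-t_j})$.
\end{itemize}
Together with $d^{j-1}\ge k^4$, this gives (i). For (ii), fix the tokens after index $m$ and two masked values. Let $\cR_0$ range over the $d^{m-j}\ge4k^3$ values of $(a_j,\dots,a_{m-1})$. The radii of the discs are $O(\eta^{t_m-t_j})$, while their centers are $\Omega(\eta^{t_{m-1}-t_j})$ apart. So they are disjoint for small $\eta$. Fix such an $\eta$.

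The vectors $y_a$ do not sum to $\one$. To obtain an HMM, put
\[
o_a=\varepsilon y_a\quad(a<d),\qquad o_d=\one-\varepsilon\sum_{a<d}y_a .
\]
For small $\varepsilon>0$ this is a positive emission matrix. As $\varepsilon\to0$ we have $o_d\to\one=y_d$, and the factors $\varepsilon$ in the other rows only rescale the messages. By Lemma~\ref{lem:open} and continuity, there is a nonempty open set of HMMs whose configuration at cut $j$ is rigid. By the Vandermonde determinant, we can also arrange that every $k$ of its points are linearly independent.

This open set contains a generic model. Any two generic models are mapped to each other by a field automorphism of $\C$, since their free entries are algebraically independent tuples of the same length. The messages are rational functions of the free entries with rational coefficients. Field automorphisms preserve rigidity and linear independence. So both properties hold for every generic model. \qed

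\section{Proof of Lemma~\ref{lem:cross}: cross-ratios of two powers}\label{app:cross}

By the Jacobian criterion, it suffices to find one positive stochastic $T$ at which the map to the cross-ratios of $T^g$ and $T^{g'}$ has injective differential. At a generic $T$, the cross-ratios then generate a field of transcendence degree $k(k-1)$, as required.

Take a positive distribution $\pi$ with $\pi_1\ne\pi_2$. Put $\Pi=\pi\one^\top$, $Q=I-\Pi$ and $T=\Pi+\mu Q$, with $\mu>0$ small. Let $\dot T$ satisfy $\one^\top\dot T=0$, so that $Q\dot T=\dot T$. The derivative of $X=T^g=\Pi+\mu^gQ$ in this direction is
\[
\dot X=\frac{1-\mu^g}{1-\mu}\,\dot T\Pi+g\mu^{g-1}\,\dot TQ .
\]
Suppose that the cross-ratios of $X$ have derivative zero. Then $\dot X=D_aX+XD_b$ for some vectors $a,b$, and we may shift them so that $a^\top\pi=0$. The columns of $\dot X$ sum to zero, which gives $b=-\mu^ga$. Comparing the two expressions for $\dot X\pi$, and then for $Q\dot XQ$, gives
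\[
\dot T\pi=(1-\mu)(1+\mu^g)\,D_a\pi,\qquad \dot TQ=\frac{\mu(1-\mu^g)}{g}\,QD_aQ .
\]
By the first equation, the vector $c=(1+\mu^g)a$ is determined by $\dot T$ and does not depend on $g$. The second equation becomes
\[
\dot TQ=\mu\,\frac{1-\mu^g}{g(1+\mu^g)}\,QD_cQ .
\]
If $\dot T$ is in the kernel of the differential, the same equation holds with $g'$ in place of $g$. The two coefficients differ for small $\mu$, so $QD_cQ=0$.

Thus $D_c$ maps the difference of any two coordinate vectors to a multiple of $\pi$. For $k\ge3$ this image has a zero entry, so $c=0$. For $k=2$ we get $(c_1,-c_2)=\kappa\pi$ for some scalar $\kappa$. Then $0=c^\top\pi=\kappa(\pi_1^2-\pi_2^2)$, so again $c=0$. Hence $\dot T\Pi=\dot TQ=0$, and $\dot T=0$. \qed

\end{document}
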